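# A Short Proof of Fully Distributed Flocking for Lagrange Networks with Symmetric Adaptation Rates, and a Counterexample for Unequal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits three theorems of Ghapani, Mei, Ren and Song on uncertain Lagrange systems that follow a leader under a proximity graph. The setting is theirs: the network starts connected and free of collisions, and the leader has bounded velocity and acceleration. As in their proofs, the potentials are continuously differentiable and the regressors are bounded for bounded velocities and accelerations. The two fixed-gain theorems follow in a few lines from one energy identity, with unchanged gain conditions. For the fully distributed algorithm, whose gains adapt to relative velocities, we show that the dissipated energy is quadratic in the total relative motion, while the supplied energy is at most linear in it. This proves flocking for arbitrary nonnegative initial gains, provided that any two followers adapt their mutual gains at the same rate. The original proof also needs this proviso, although the original statement omits it. A counterexample shows that it cannot be dropped.

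## 1 Introduction

A group of agents flocks with a leader if it stays connected, avoids collisions and asymptotically acquires the leader's velocity. For integrator agents, controllers combining pairwise potentials with velocity alignment are analyzed in [2]. Signum couplings are used in [3] to follow an accelerating leader that only some agents can sense.

For Lagrange agents with unknown parameters, swarm tracking is studied in [4], and a dynamically generated reference velocity is used in [5]. Ghapani, Mei, Ren and Song [1] put the potential gradients into the reference velocity. They treat a leader with constant velocity (Theorem 3.2 of the arXiv version), an accelerating leader with a large common gain (Theorem 3.5), and an accelerating leader with adaptive gains (Theorem 3.10). The last is the fully distributed result of their title. Later works such as [6,7] analyze different controllers, and we know of no other proof of the theorems of [1].

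Two points about Theorem 3.10 of [1] must be settled first.

- Its adaptation law is printed with $\|\dot q_i-\dot q_0\|_1$, which a follower out of the leader's range cannot measure. Its proof uses $\|\dot q_i-\dot q_j\|_1$. We regard the former as a misprint, and our convergence theorem concerns the latter.
- Its statement lets each follower choose its own adaptation rate, but its proof symmetrizes a double sum, which requires the gains to satisfy $\alpha_{ij}(t)=\alpha_{ji}(t)$. With unrestricted rates the statement is false, under either reading of the law.

The contributions of this paper are as follows.

1. The fully distributed theorem is reduced to one scalar inequality. The proof uses no incidence matrix, eigenvalue bound, auxiliary target gains or induction over switching times, and it does not pass through the fixed-gain theorem. The graph enters only through the triangle inequality along a path.
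2. The proof covers every case reached by the argument of [1], and also asymmetric initial gains. It needs only symmetric rates. The two fixed-gain theorems are recovered in full.
3. An example with unequal rates is constructed in which a follower's speed tends to infinity. The convergence proofs do not depend on this example.

The energy function below is that of [1], and its adaptive part goes back to Slotine and Li [8]. Integrating a gain law so that a quadratic term dominates a linear one is a classical device of high-gain adaptive control; see [9] and [10, Section 1.1.1]. Symmetric edge adaptation appears in adaptive consensus, for instance in [11].

*Notations:* The Euclidean norm is $\|\cdot\|$, the 1-norm is $\|\cdot\|_1$, and $\operatorname{sgn}$ acts on each component. A vector symbol without its agent index is the stack over the followers. The sum $\sum_i$ runs over $1\le i\le n$, and $\sum_{j<k}$ runs over $0\le j<k\le n$.

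## 2 Background

### 2.1 Lagrange Dynamics

Agent $0$ is the leader. The followers $i=1,\dots,n$ have positions $q_i\in\mathbb R^p$ and obey

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i. \tag{1}$$

The coefficients are continuous, $M_i$ is symmetric and $C^1$, and the following hold.

- **(P1)** $k_1I_p\le M_i\le k_2I_p$, $\|C_i\dot q_i\|\le k_3\|\dot q_i\|$ and $\|g_i\|\le k_4$, for positive constants $k_1,\dots,k_4$.
- **(P2)** The matrix $\dot M_i-2C_i$ is skew symmetric.
- **(P3)** $M_ix+C_iy+g_i=Y_i(q_i,\dot q_i,x,y)\theta_i$ for all $x,y$, where $\theta_i$ is constant and unknown.

The regressor $Y_i$ is continuous, and it is bounded whenever $\dot q_i,x,y$ are bounded. This bound is used tacitly in [1], at the step where accelerations are shown to be bounded.

**Assumption 2.1.** The velocity $\dot q_0$ is bounded, and $\sqrt n\,\|\ddot q_0\|\le\sigma_l$ for a constant $\sigma_l$.

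### 2.2 Graph Theory

For distinct $j,k\in\{0,\dots,n\}$, put $a_{jk}=1$ if $\|q_j-q_k\|<R$ and $a_{jk}=0$ otherwise. Also put $a_{jj}=0$. The entries $a_{0k}$ are only bookkeeping, since the leader is not controlled. Pairs with $a_{jk}(0)=1$ are called *initial edges*.

**Assumption 2.2.** At $t=0$ the positions are distinct, and each follower is joined to the leader by a path of initial edges.

Let $e_j=\dot q_j-\dot q_0$, so that $e_0=0$. While the initial edges are present, the triangle inequality along a path to the leader gives

$$\|e_i\|_1\le\sum_{j<k}a_{jk}\|e_j-e_k\|_1. \tag{2}$$

For vectors with $w_{kj}=-w_{jk}$, collecting the two ends of each pair gives

$$\sum_i e_i^T\sum_{j=0}^n w_{ij}=\sum_{j<k}(e_j-e_k)^Tw_{jk}. \tag{3}$$

One more quantity is used, for the fixed-gain theorems only. The matrix $H(0)$ of [1] is that of the quadratic form $\sum_{j<k}a_{jk}(0)(x_j-x_k)^2$ on $\mathbb R^n$, with $x_0=0$. By Assumption 2.2 this form vanishes only at $x=0$, so $\lambda:=\lambda_{\min}[H(0)]>0$. Applying the form to each coordinate shows that, while the initial edges are present,

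$$\lambda\|e\|^2\le\sum_{j<k}a_{jk}\|e_j-e_k\|^2. \tag{4}$$

## 3 Main Results

*Flocking is achieved* if every solution exists for all $t\ge0$, has no collision, keeps every initial edge, and satisfies $e(t)\to0$.

As in [1,3], each pair has a nonnegative $C^1$ potential $V_{jk}(r)$, where $r=\|q_j-q_k\|$. It has a unique minimum, located in $(0,R)$, and tends to infinity as $r\to0$. For an initial edge it is defined on $(0,R)$ and also tends to infinity as $r\to R$. For any other pair it is constant on $[R,\infty)$. Set

$$U=\sum_{j<k}V_{jk},\qquad s_i=\dot q_i-v_i,\qquad \tilde v_i=v_i-\dot q_0=e_i-s_i,\qquad\tilde\theta_i=\theta_i-\hat\theta_i,$$

where $v_i$ and $\hat\theta_i$ are controller states. All three algorithms of [1] have the form

$$\dot v_i=-\nabla_{q_i}U-f_i,\qquad u_i=\dot v_i-b_i+Y_i\hat\theta_i,\qquad \dot{\hat\theta}_i=-\Gamma_iY_i^Ts_i, \tag{5}$$

with $Y_i=Y_i(q_i,\dot q_i,\dot v_i,v_i)$ and $\Gamma_i=\Gamma_i^T>0$. They differ in the damping terms $f_i$ and $b_i$, which are bounded whenever the velocities and gains are bounded.

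Solutions are Filippov solutions in the open set $\mathcal D$ of times and states with no collision and with all initial edges shorter than $R$. Thus (2) and (4) hold for as long as a solution exists. The vector field is measurable and locally bounded on $\mathcal D$. Hence solutions exist, and a maximal solution on $[0,t^*)$ with $t^*<\infty$ leaves every compact subset of $\mathcal D$ [12, Section 7].

Along a solution the equations hold almost everywhere in convexified form. Each $\operatorname{sgn}(0)$ becomes a number in $[-1,1]$, with opposite values at the two ends of a pair, and $a_{jk}=a_{kj}\in[0,1]$ at distance exactly $R$. The regressor is averaged accordingly. This preserves both $w^T\operatorname{sgn}(w)=\|w\|_1$ and the linear relation (P3).

Consider the energy

$$E=U+\frac12\sum_i\left(s_i^TM_is_i+\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i+\|\tilde v_i\|^2\right)\ge0.$$

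By (1), (5) and (P3), $M_i\dot s_i+C_is_i=\dot v_i-b_i-Y_i\tilde\theta_i$. By (P2) and the law for $\hat\theta_i$, the $i$th summand therefore contributes $s_i^T(\dot v_i-b_i)+\tilde v_i^T(\dot v_i-\ddot q_0)$ to $\dot E$. Since $U$ depends only on the differences $q_i-q_0$, we have $\dot U=\sum_ie_i^T\nabla_{q_i}U$. Adding these and using $s_i+\tilde v_i=e_i$ gives

$$\dot E=-\sum_i\left(e_i^Tf_i+s_i^Tb_i+\tilde v_i^T\ddot q_0\right). \tag{6}$$

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that along every maximal solution, $E$ and the gains are bounded and either $\|e\|$ or $\|e\|^2$ is integrable. Then flocking is achieved.*

*Proof:* The bound on $U$ keeps all distances away from $0$ and the initial edges away from length $R$, so $\nabla U$ is bounded. The bound on $E$ also bounds $s_i$, $\tilde v_i$ and $\hat\theta_i$, and hence $e_i$, $v_i$ and $\dot q_i$. The solution thus stays in a compact subset of $\mathcal D$ over bounded time intervals. So $t^*=\infty$, no collision occurs, and no initial edge is lost.

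Next, (5) bounds $\dot v_i$, $Y_i$ and $u_i$, and then (1) and (P1) bound $\ddot q_i$. So $\|\dot e\|\le K$ for some $K>0$. As $e$ is bounded, $\|e\|^2$ is integrable in both cases. From $\|e(t+h)\|\ge\|e(t)\|-Kh$ we get

$$\frac{\|e(t)\|^3}{3K}\le\int_t^\infty\|e\|^2\longrightarrow0. \qquad\blacksquare$$

### 3.1 Flocking with a leader of constant velocity

The first algorithm takes a constant $\gamma>0$ and

$$f_i=\gamma\sum_{j=0}^na_{ij}(\dot q_i-\dot q_j),\qquad b_i=0. \tag{7}$$

**Theorem 3.2.** *If $\dot q_0$ is constant and Assumption 2.2 holds, then (5) and (7) achieve flocking for (1).*

*Proof:* By (6), (3) and (4), $\dot E\le-\gamma\lambda\|e\|^2$. Integrate and apply Lemma 3.1. ∎

### 3.2 Flocking with a leader of varying velocity

The second algorithm takes

$$f_i=\alpha\sum_{j=0}^na_{ij}\operatorname{sgn}(\dot q_i-\dot q_j),\qquad b_i=\alpha\operatorname{sgn}(s_i). \tag{8}$$

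**Theorem 3.3.** *If Assumptions 2.1 and 2.2 hold and $\alpha>\max\{\sigma_l,\sigma_l/\sqrt\lambda\}$, then (5) and (8) achieve flocking for (1).*

*Proof:* Use (3) and keep only the initial edges. By the definition of $\lambda$,

$$\sum_ie_i^Tf_i\ge\alpha\Big(\sum_{j<k}a_{jk}(0)\|e_j-e_k\|^2\Big)^{1/2}\ge\alpha\sqrt\lambda\,\|e\|.$$

Also $|\sum_i\tilde v_i^T\ddot q_0|\le\sigma_l(\|e\|+\|s\|)$. So (6) gives $\dot E\le-(\alpha\sqrt\lambda-\sigma_l)\|e\|-(\alpha-\sigma_l)\|s\|$. Integrate and apply Lemma 3.1. ∎

### 3.3 Fully distributed flocking with a leader of varying velocity

The third algorithm takes

$$\begin{aligned}
f_i&=\sum_{j=0}^n\alpha_{ij}a_{ij}\operatorname{sgn}(\dot q_i-\dot q_j), & b_i&=\beta_i\operatorname{sgn}(s_i),\\
\dot\alpha_{ij}&=\kappa_{ij}a_{ij}\|\dot q_i-\dot q_j\|_1, & \dot\beta_i&=\mu_i\|s_i\|_1,
\end{aligned} \tag{9}$$

with constant rates $\kappa_{ij},\mu_i>0$ and initial gains $\alpha_{ij}(0),\beta_i(0)\ge0$. In the notation of [1], $\kappa_{ij}=\gamma_{1i}$ and $\mu_i=\gamma_{2i}$.

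**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\kappa_{ij}=\kappa_{ji}$ for all followers $i,j$. Then (5) and (9) achieve flocking for (1), and the gains converge.*

*Proof:* Measure the relative motion up to time $t$ by

$$z_{jk}=\int_0^ta_{jk}\|e_j-e_k\|_1,\qquad z_i=\int_0^t\|s_i\|_1,\qquad Z=\sum_{j<k}z_{jk}+\sum_iz_i.$$

Then $\alpha_{ij}=\alpha_{ij}(0)+\kappa_{ij}z_{ij}$ and $\beta_i=\beta_i(0)+\mu_iz_i$. By (2), both $\|e_i\|_1$ and $\|\tilde v_i\|_1=\|e_i-s_i\|_1$ are at most $\dot Z$.

Substitute these gains into (6). The terms containing $\alpha_{ij}(0)$ or $\ddot q_0$ total at most $B\dot Z$, where $B=n\sigma_l+\sum_{i,j}\alpha_{ij}(0)$. The terms containing $\beta_i(0)$ are nonpositive. With $\kappa_{0i}:=\kappa_{i0}$, the weights $\kappa_{ij}z_{ij}$ are symmetric, so (3) applies to them. Hence

$$\dot E\le B\dot Z-\sum_{j<k}\kappa_{jk}z_{jk}\dot z_{jk}-\sum_i\mu_iz_i\dot z_i.$$

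Integrating and using the Cauchy–Schwarz inequality, we obtain

$$E(t)+\rho Z(t)^2\le E(0)+BZ(t), \tag{10}$$

where $\rho^{-1}=2\big(\sum_{j<k}\kappa_{jk}^{-1}+\sum_i\mu_i^{-1}\big)$.

Since $E\ge0$, (10) bounds $Z$, and therefore also $E$ and the gains. The gains are monotone, so they converge. Finally $\int_0^t\|e_i\|_1\le Z(t)$, and Lemma 3.1 applies. ∎

**Remark 3.5.** In [1], penalties on the distance to suitably large target gains are added to $E$ to make it decrease. The targets depend on $\lambda$, so the smallest eigenvalue is then followed through each change of the graph. In (10) the sizes of $B$ and $\rho$ are irrelevant, so nothing has to be chosen or tracked. For the same reason asymmetric initial gains cost nothing: they only enlarge $B$. Switching times may also accumulate.

## 4 Counterexample

This section shows that the condition on the rates cannot be omitted. The mechanism is a spinning formation in which one inner follower is dragged forward by faster outer ones, which feel almost no reaction.

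**Proposition 4.1.** *Let $p=2$, $n=32$, $R=1$, $q_0\equiv0$, $M_i=I_2$, $C_i=0$, $g_i=0$, $Y_i(q_i,\dot q_i,x,y)=x$ and $\theta_i=1$. Let $\kappa_{1j}=1$, and let $\kappa_{ij}=\varepsilon$ for $i\ge2$. For small $\varepsilon>0$ there are potentials as in Section 3 and an initial state satisfying Assumption 2.2 for which (1), (5), (9) has a solution with $\|\dot q_1(t)\|\to\infty$. The same statement holds for the printed law $\dot\alpha_{ij}=\kappa_{ij}a_{ij}\|\dot q_i-\dot q_0\|_1$ of [1].*

*Proof:* We take $s_i$, $\hat\theta_i$ and $\beta_i$ identically zero, which is consistent with (1), (5) and (9). What remains is $\ddot q=-\nabla U-f$, together with the law for the $\alpha_{ij}$. We first produce a motion using feedback tensions, and then realize those tensions by potentials.

Identify $\mathbb R^2$ with $\mathbb C$, write $\langle\cdot,\cdot\rangle$ for the real inner product, and start time at a large $t_0$. Constants in $O(\cdot)$ do not depend on $t$, $t_0$ or $\varepsilon\le1$.

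*Step 1: a rigid framework in tension.* Let $\zeta=\mathrm e^{\mathrm i\pi/3}$ and

$$c_0=0,\qquad c_j=\zeta^{j-1},\quad c_{6+j}=\zeta^{j-1}+\zeta^j\quad(1\le j\le6),\qquad c_j=2\quad(13\le j\le32).$$

Call the last twenty agents *riders*, and call a pair a *bar* if $|c_j-c_k|=1$. Any other pair consists of two riders or has distance at least $\sqrt3$. Tensions $T=(T_{jk})$ in the bars of a configuration $x\in\mathbb C^n$, with $x_0=0$, exert the forces

$$(A(x)T)_j=\sum_{k:\,\{j,k\}\text{ is a bar}}T_{jk}\frac{x_k-x_j}{|x_k-x_j|}.$$

Starting from the bar $\{0,1\}$, each agent in turn is attached to earlier ones by two nonparallel bars. So for $x$ near $c$, the only infinitesimal motions that fix the leader and preserve the bar lengths are rotations. That is, $\ker A(x)^T=\mathbb R\,\mathrm ix$, and the range of $A(x)$ is $(\mathrm ix)^\perp$.

There are strictly positive tensions $\tau$ with $A(c)\tau=-c$. To find them, put tension $1$ on the bars among agents $0,\dots,12$, except for $41$ on $\{0,1\}$. Put $2$ on each bar from a rider to agent $1$, and $0$ on the remaining bars. Summing unit vectors shows that these tensions exert the forces $-c$.

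Each rider also completes a regular hexagon of bars centered at agent $1$. For each rider, add $1/40$ to the six sides of its hexagon and subtract $1/40$ from the six spokes. This changes no net force and makes every tension positive.

*Step 2: holding the shape by feedback.* Give each pair of riders the potential $-\log(r(1-r))$, and let $G(q)$ be the resulting force. Consider

$$\ddot q=A(q)T+G(q)-f, \tag{11}$$

with either gain law, where $a_{jk}=1$ exactly for bars and pairs of riders.

Write $q=\mathrm e^{\mathrm i\phi}x$ with $x_1>0$, and put $\Omega=\dot\phi$. Let $\Pi$ be the projection along $\mathrm ix$ onto $X=\{y\in\mathbb C^n:\operatorname{Im}y_1=0\}$. Then (11) gives

$$\ddot x=\Pi\left[A(x)T+\Omega^2x-2\mathrm i\Omega\dot x+G(x)-\mathrm e^{-\mathrm i\phi}f\right].$$

By Step 1, $\Pi A(x)$ maps onto $X$, so it has a bounded continuous right inverse $N(x)$ near $c$. If $\bar\alpha$ is the sum of the gains, then $\|\Pi\mathrm e^{-\mathrm i\phi}f\|\le K\bar\alpha$ for a constant $K$.

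The target shape is $P_j(t)=(1-1/t)c_j$ for $j\le12$, and $P_j(t)=2-j/t$ for riders. Put $d=x-P$ and $\eta=\dot d+d$, and choose the continuous feedback

$$\begin{aligned}
w&=\ddot P-\dot d-t^3(K\bar\alpha+1)\eta,\\
T&=\Omega^2\tau+N(x)\left\{w-\Pi\left[\Omega^2(A(x)\tau+x)-2\mathrm i\Omega\dot x+G(x)\right]\right\}.
\end{aligned} \tag{12}$$

Start at $t_0$ with $d=\dot d=0$, $\phi=0$, $\Omega=t_0$ and zero gains. Take a maximal Filippov solution in the region where $x$ is near $c$, the riders are distinct and $\Omega>1$. It satisfies

$$\dot\eta=-t^3(K\bar\alpha+1)\eta-\Pi\mathrm e^{-\mathrm i\phi}f.$$

Thus $\frac{d}{dt}\|\eta\|\le-1$ wherever $\|\eta\|\ge t^{-3}$, which forces $\|\eta\|\le t^{-3}$ throughout. From $\dot d=-d+\eta$ we get $d,\dot d=O(t^{-3})$.

It follows that $x=c+O(1/t)$ and $\dot x=O(t^{-2})$. Riders $j$ and $k$ are at distance $|j-k|/t+O(t^{-3})$, so $G=O(t)$. The length $r$ of each bar satisfies

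$$r=1-\nu/t+O(t^{-2}),\qquad\dot r=\nu t^{-2}+O(t^{-3}). \tag{13}$$

Here $\nu=j-1$ for the bar from rider $j$ to agent $1$, $\nu=j/2$ for that rider's other two bars, and $\nu=1$ otherwise.

*Step 3: the rotation accelerates.* The angular momentum is $L=\langle\mathrm iq,\dot q\rangle=\Omega(\|c\|^2+O(1/t))$. Central forces do not change it, so

$$\dot L=\sum_{j=1}^n\sum_{k=0}^n\alpha_{jk}a_{jk}\langle\mathrm iq_j,\operatorname{sgn}(\dot q_k-\dot q_j)\rangle.$$

We have $\dot q_j=\mathrm i\Omega\mathrm e^{\mathrm i\phi}(c_j+O(1/t))$. For each neighbor $k$ of agent $1$, both $\|\dot q_1-\dot q_k\|_1$ and $\|\dot q_1\|_1$ therefore lie in $[0.9\,\Omega,1.5\,\Omega]$. Under either gain law,

$$0.9\,\phi\le\alpha_{1k}\le1.5\,\phi,$$

while the gains of all other followers are $O(\varepsilon\phi)$.

If $k$ is a rider, then $\dot q_k-\dot q_1=\Omega(\mathrm iq_1+O(1/t))$. Hence

$$\langle\mathrm iq_1,\operatorname{sgn}(\dot q_k-\dot q_1)\rangle\ge\|\mathrm iq_1\|_1-O(1/t)\ge0.9.$$

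For the five other neighbors of agent $1$, this inner product is at least $-1.5$. So agent $1$ contributes at least $(20\cdot0.9^2-5\cdot1.5^2)\phi=4.95\,\phi$ to $\dot L$. For small $\varepsilon$ we conclude that $\dot L\ge\phi$ and $\dot L=O(\phi)$.

In particular $L$ is nondecreasing, so $\Omega\ge t_0/2$. The bounds $\dot L=O(\phi)$ and $\dot\phi=O(L)$ exclude finite escape. Together with Step 2, this shows that the solution exists for all $t\ge t_0$.

From $\phi\ge t-t_0$ we get $L\ge L(t_0)+(t-t_0)^2/2\ge t$. From $\phi\dot\phi=O(L\dot L)$ we get $\phi=O(L)$. Therefore

$$t=O(\Omega),\qquad\bar\alpha=O(\Omega), \tag{14}$$

and $\|\dot q_1\|\to\infty$.

*Step 4: the tensions come from potentials.* By Step 2 and (14), the terms $w$, $\Omega\dot x$ and $G$ are all $O(\Omega)$, and $A(x)\tau+x=O(1/t)$. So (12) gives $T=\Omega^2(\tau+O(1/t))$. Each $T_{jk}(t)$ is therefore positive, and it is continuous in $t$.

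By (13), each bar length $r_{jk}(t)$ increases strictly to $1$. We may thus define a positive continuous function $V_{jk}'$ on $[r_{jk}(t_0),1)$ by

$$V_{jk}'(r_{jk}(t))=T_{jk}(t).$$

By (13) and (14), $\int^\infty T_{jk}\dot r_{jk}\,dt=\infty$, so its primitive tends to infinity as $r\to1$. Extend $V_{jk}'$ continuously to $(0,1)$ so that it has a single zero and equals $-1/r$ near $0$. The primitive with minimum zero is then an admissible potential.

Bars and pairs of riders stay at distances in $(0,1)$. All other pairs stay at distances greater than $1$ and may be given any admissible potential. Hence the proximity graph is the one used in (11), Assumption 2.2 holds at the starting time, and $-\nabla U=A(q)T+G(q)$ along the motion. After a shift of time, this motion is the required solution. ∎

## 5 Conclusions

With symmetric adaptation rates, and under the assumptions of Sections 2 and 3, the fully distributed flocking theorem of [1] follows from the inequality $E+\rho Z^2\le E(0)+BZ$. This inequality comes from one energy identity and the triangle inequality along paths to the leader. The same identity gives both fixed-gain theorems with their original conditions. The initial gains need not be symmetric, but with unequal rates velocity matching can fail, even for double integrators and a leader at rest.
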